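\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\kk}{\mathbb{K}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ct}{\mathcal{T}}
\DeclareMathOperator{\CIM}{CIM}
\DeclareMathOperator{\FVP}{FVP}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{ne}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Cacti and the Normality of Characteristic Imset Polytopes}
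\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The characteristic imset polytope $\CIM_G$ has one vertex for each Markov equivalence class of directed acyclic graphs with skeleton $G$. We prove that it has a regular unimodular triangulation whenever every block of $G$ is a complete graph or a cycle, so that its toric ring is normal and Cohen--Macaulay. For cacti this remains true when the skeleton ranges over the subgraphs of $G$. Conversely, if $G$ has girth at least five and no vertex of degree two, then $\CIM_G$ is normal only if $G$ is a cactus. For the family variable polytope, cacti are exactly the normal cases among all triangle-free graphs. We also give an explicit Gr\"obner basis of degree at most three, with square-free leading terms, for the characteristic imset ideal of a cycle.
\end{abstract}

\keywords{characteristic imset, normal polytope, unimodular triangulation, toric ideal, cactus}
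\subjclass[2020]{62R01, 62H22, 52B20, 13F65, 13P10}

\maketitle

\section{Introduction}

A directed acyclic graph (DAG) $\cg$ on $[n]=\{1,\ldots,n\}$ determines a statistical model, consisting of the densities that factor as
\[
f(x_1,\ldots,x_n)=\prod_{i=1}^n f(x_i\mid x_{\pa_\cg(i)}).
\]
Here $\pa_\cg(i)$ denotes the parents of $i$. DAGs with the same model are \emph{Markov equivalent}, and \emph{causal discovery} asks for the equivalence class that best fits a data set. Studen\'y, Hemmecke and Lindner \cite{SHL} attached to each class a 0/1-vector $c_\cg$, its \emph{characteristic imset}, and so turned causal discovery into linear optimization over the convex hull $\CIM_n$ of these vectors.

Many algorithms first restrict the possible adjacencies. Let $G=([n],E)$ be a graph of allowed edges, and let $R\subseteq E$ be a set of required edges. The imsets of the DAGs whose skeleton contains $R$ and is contained in $E$ span a face $\CIM_{G,R}$ of $\CIM_n$ \cite{LRS}. We write $\CIM_G$ when $R=E$. The polytope $\CIM_{G,R}$ is a linear image of the \emph{family variable polytope} $\FVP_{G,R}$, whose vertices record the parent sets of the same DAGs \cite{CHS,JSGM}.

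Hollering, Johnson, Portakal and Solus \cite{HJPS} introduced the toric ideal $I_G$ of $\CIM_G$. They used quasi-independence gluing to construct square-free quadratic Gr\"obner bases for trees. They also showed that these bases cannot be glued to give one for a long cycle, and left that case open. Inequalities for $\CIM_G$ were later found for trees \cite{HJS}, and facets of the bounded in-degree faces of $\CIM_n$ are studied in \cite{CHP}. On the negative side, the semigroup of elementary imsets on five variables is not normal \cite{HMSSW}. This raises a basic question: for which skeletons is the toric ring of $\CIM_G$ normal, and for which does $I_G$ have a square-free initial ideal?

A \emph{block} of $G$ is a bridge or a maximal 2-connected subgraph. We call $G$ a \emph{cactus} if every block is an edge or a cycle. A cactus need not be connected.

\begin{definition}
The pair $(G,R)$ is a \emph{block-cactus pair} if every block of $G$ is an edge, a cycle, or a complete graph all of whose edges lie in $R$.
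\end{definition}

\begin{theorem}\label{thm:main}
If $(G,R)$ is a block-cactus pair, then $\CIM_{G,R}$ and $\FVP_{G,R}$ have regular unimodular triangulations. In particular, if every block of $G$ is complete or a cycle, then $I_G$ has a square-free initial ideal, and its quotient ring is normal and Cohen--Macaulay.
\end{theorem}

Single-node interventions can also be included (Corollary~\ref{cor:interventions}). Our second theorem is a converse, which answers the question above for graphs of girth at least five with no vertex of degree two.

\begin{theorem}\label{thm:classification}
Let $G=([n],E)$ be a graph and $R\subseteq E$. Suppose that either
\begin{itemize}
\item $P=\FVP_{G,R}$ and $G$ is triangle-free, or
\item $P=\CIM_{G,R}$ and $G$ has girth at least five and no vertex of degree two.
\end{itemize}
Then the following are equivalent:
\begin{enumerate}
\item $G$ is a cactus,
\item $P$ has a regular unimodular triangulation,
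\item the toric ideal of $P$ has a square-free initial ideal,
\item the toric ring of $P$ is normal,
\item the projective variety defined by the toric ideal of $P$ is normal.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} gives no uniform bound on the degrees in a Gr\"obner basis. For the cycle $C_n$ we obtain one.

\begin{theorem}\label{thm:cycle}
For every $n\geq4$, the ideal $I_{C_n}$ has an explicit Gr\"obner basis of binomials of degree at most three with square-free leading terms.
\end{theorem}

To prove Theorem~\ref{thm:main} we glue in family variables, where a cut vertex gives an ordinary toric fiber product, and only then project to imsets. The idea of passing to a larger polytope that is a toric fiber product is used for trees in \cite{HJS}. The projection itself has been studied on the nonnegative orthant by Studen\'y and Haws \cite{SH} and by Johnson and Semnani \cite{JS}. Our main step is to show that, for block-cactus pairs, its fibers over lattice points are lattice polytopes even after all inequalities of $\FVP_{G,R}$ are imposed. Cycles contribute parity inequalities, which we handle by polymatroid intersection.

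Section~\ref{sec:prelim} collects background on imsets, triangulations and polymatroids. In Section~\ref{sec:fibers} we show that triangulations descend along maps with integral fibers, and we apply this to a polytope of cyclic words. Sections~\ref{sec:cactus} and~\ref{sec:theta} prove Theorems~\ref{thm:main} and~\ref{thm:classification}. Section~\ref{sec:cycle} proves Theorem~\ref{thm:cycle} and lists open problems.

\section{Preliminaries}\label{sec:prelim}

For a vector $d$ and a set $F$ of indices, we write $d(F)=\sum_{j\in F}d_j$. This convention does not apply to imsets, whose coordinates are themselves indexed by sets.

\subsection{Characteristic Imsets and Family Variables}

Let $\cg$ be a DAG on $[n]$ and let $A\subseteq[n]$ with $|A|\geq2$. We set $c_\cg(A)=1$ if $A\setminus\{v\}\subseteq\pa_\cg(v)$ for some $v\in A$, and $c_\cg(A)=0$ otherwise. By acyclicity there is at most one such $v$.

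Let $\nb(v)$ be the set of neighbors of $v$ in $G$. A \emph{family} is a pair $(v,S)$ with $S\subseteq\nb(v)$, where $S$ may be empty. If the skeleton of $\cg$ is contained in $G$, its \emph{family vector} $x_\cg$ has coordinate $1$ at each family $(v,\pa_\cg(v))$ and $0$ elsewhere. The polytope $\FVP_{G,R}$ is the convex hull of the $x_\cg$ for which the skeleton contains $R$, and $\FVP_G=\FVP_{G,E}$. The linear map
\[
\pi(x)(A)=\sum_{v\in A}\ \sum_{A\setminus\{v\}\subseteq S\subseteq\nb(v)}x_{v,S}
\]
sends $x_\cg$ to $c_\cg$. Hence $\pi(\FVP_{G,R})=\CIM_{G,R}$.

For an induced subgraph $H$ of $G$, the \emph{restriction} $x^H$ is indexed by the families of $H$ and is given by
\[
x^H_{v,S}=\sum_{S'\cap V(H)=S}x_{v,S'}.
\]
The restriction of $x_\cg$ is the family vector of the DAG induced on $V(H)$.

A family $(v,S)$ is \emph{visible} if $S\cup\{v\}$ is not a clique of $G$. It is \emph{hidden} if $S\cup\{v\}$ is a clique and $S\neq\emptyset$. The \emph{diamond} is $K_4$ with one edge deleted.

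\begin{lemma}\label{lem:visible}
If $G$ has no induced diamond, then each visible coordinate of $x$ is an integer linear combination of the coordinates of $\pi(x)$.
\end{lemma}

\begin{proof}
Let $(v,S)$ be visible. Then $v$ is the only vertex of $S\cup\{v\}$ adjacent to all the others, because two such vertices and a nonadjacent pair would induce a diamond. So $\pi(x)(S\cup\{v\})=\sum_{S'\supseteq S}x_{v,S'}$. All families in this sum are visible, and the claim follows by descending induction on $|S|$.
\end{proof}

The lemma applies to triangle-free graphs and to the graphs in block-cactus pairs.

\subsection{Toric Ideals and Unimodular Triangulations}

Let $P\subset\rr^r$ be a lattice polytope and let $\kk$ be a field. The \emph{toric ideal} of $P$ is the kernel of the $\kk$-algebra map $z_a\mapsto st^a$, with one variable $z_a$ for each $a\in P\cap\zz^r$. The image is the \emph{toric ring}. For $P=\CIM_G$ the ideal is $I_G$.

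A \emph{hole} of $P$ is an element $(N,b)$ of the group generated by the vectors $(1,a)$ such that $N\geq1$, $b\in NP$, and $b$ is not a sum of $N$ lattice points of $P$. The toric ring is normal exactly when there are no holes, and then we call $P$ \emph{normal}. If the projective variety is normal, then the ring agrees with its normalization in large degrees, so there are finitely many holes. A hole of a face of $P$ is a hole of $P$.

A lattice simplex $\sigma$ is \emph{unimodular} if, for every $N$, each lattice point of $N\sigma$ is a sum of $N$ vertices of $\sigma$. A regular unimodular triangulation gives a square-free initial ideal, and a square-free initial ideal implies normality \cite[Corollary 8.9 and Proposition 13.15]{Sturmfels}. Normal toric rings are Cohen--Macaulay \cite{Hochster}.

The following facts can be found in \cite[Sections 2 and 3.1]{HPPS}. For (2) see also \cite{LP}. Part (5) is the polytope form of Sullivant's theorem on toric fiber products \cite{Sullivant}.

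\begin{lemma}\label{lem:standard}
Suppose that $P_1$ and $P_2$ have regular unimodular triangulations. Then each of the following is a lattice polytope with a regular unimodular triangulation:
\begin{enumerate}
\item a face of $P_1$;
\item an \emph{alcoved} polytope, meaning one defined by integer bounds on coordinates and on differences of two coordinates;
\item the polytope of unit flows from a source to a sink in an acyclic digraph;
\item the product and the join of $P_1$ and $P_2$;
\item the fiber product $\{(a,b)\in P_1\times P_2:\phi_1(a)=\phi_2(b)\}$, where the integer linear maps $\phi_1,\phi_2$ send $P_1,P_2$ onto the same standard simplex.
\end{enumerate}
\end{lemma}

\subsection{Base Polytopes}

An \emph{integral base polytope} on a finite set $J$ is a set of the form
\[
\{d\in\rr^J: d(F)\leq f(F)\text{ for all }F\subseteq J,\ d(J)=f(J)\},
\]
where $f$ is an integer-valued submodular function with $f(\emptyset)=0$. It lies in the nonnegative orthant if and only if $f$ is monotone. The class of integral base polytopes is closed under negation, integer translation, nonempty intersection with a box with integer bounds, and deletion of a constant coordinate \cite{Fujishige}.

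\begin{theorem}[Edmonds \cite{Edmonds}]\label{thm:edmonds}
The intersection of two integral base polytopes is empty or a lattice polytope.
\end{theorem}

\section{Projections with Integral Fibers}\label{sec:fibers}

A projection of a polytope with a unimodular triangulation need not be normal. In this section we give a condition under which the triangulation survives.

\begin{definition}
An integer linear map $\rho:\rr^m\to\rr^r$ has \emph{integral fibers} on a lattice polytope $P$ if $NP\cap\rho^{-1}(b)$ is empty or a lattice polytope for every integer $N\geq1$ and every $b\in\zz^r$.
\end{definition}

The next lemma uses a coherent section in the sense of \cite{BS}. Related constructions appear in \cite[Section 2.2]{HPPS}.

\begin{lemma}\label{lem:descent}
If $P$ has a regular unimodular triangulation and $\rho$ has integral fibers on $P$, then $\rho(P)$ has a regular unimodular triangulation.
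\end{lemma}

\begin{proof}
Let $A=P\cap\zz^m$, and let the heights $\omega\in\rr^A$ induce a unimodular triangulation $\Delta$ of $P$. The edges of the fibers $P\cap\rho^{-1}(b)$ have finitely many directions, at most one for each face of $P$. So a generic linear functional $\ell$ has a unique minimizer $s(b)$ on every nonempty fiber. For $b\in\rho(P)$, consider the linear program
\[
\min\Big\{\sum_{a\in A}\lambda_a\big(\ell(a)+\epsilon\omega_a\big)\ :\ \lambda\geq0,\ \sum_{a}\lambda_a=1,\ \sum_a\lambda_a\rho(a)=b\Big\}.
\]
These feasible regions also have finitely many edge directions. Hence there is a small $\epsilon>0$, independent of $b$, for which solving the program amounts to minimizing the $\ell$-part first and the $\omega$-part second. The first step forces $\sum_a\lambda_aa=s(b)$. The second forces $\lambda$ to be the vector of barycentric coordinates of $s(b)$ in $\Delta$.

The optimum is thus unique for every $b$. So the heights $\ell(a)+\epsilon\omega_a$ induce a regular triangulation of the configuration $(\rho(a))_{a\in A}$, in which $b$ has barycentric coordinates $\lambda$. Suppose that $Nb\in\zz^r$. Then $Ns(b)$ is a vertex of $NP\cap\rho^{-1}(Nb)$, so it is a lattice point. Since $\Delta$ is unimodular, $N\lambda$ is integral. Therefore the new triangulation is unimodular.
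\end{proof}

Our first application will account for the cycles of a cactus. Fix $m\geq4$, and consider cyclic binary words $w_0w_1\cdots w_{m-1}$, with $w_m=w_0$. The \emph{transition vector} $q$ of a word has $q_j^{ab}=1$ if $(w_{j-1},w_j)=(a,b)$ and $q_j^{ab}=0$ otherwise, for $j\in[m]$ and $a,b\in\{0,1\}$. Let $W_m$ be the convex hull of the transition vectors of the nonconstant words.

We call a real vector $q$ \emph{consistent} if each $q_j$ is a probability distribution on $\{0,1\}^2$ and the second marginal of $q_j$ equals the first marginal of $q_{j+1}$, with indices modulo $m$. For consistent $q$ we set
\[
d_j=q_j^{01}+q_j^{10},\qquad M=\sum_jq_j^{01}=\sum_jq_j^{10}=\tfrac12\,d([m]).
\]

\begin{proposition}\label{prop:words}
The polytope $W_m$ has a regular unimodular triangulation. It consists of the consistent vectors $q$ with $M\geq1$ and
\begin{equation}\label{eq:parity}
d(F)\leq M+\frac{|F|-1}{2}\qquad\text{for all }F\subseteq[m]\text{ of odd size.}
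\end{equation}
\end{proposition}

\begin{proof}
We begin with the inequalities. By \cite{BM}, the cut polytope of a graph with no $K_5$ minor is cut out of the unit cube by the inequalities $d(F)-d(C\setminus F)\leq|F|-1$, where $C$ is a chordless cycle and $F\subseteq C$ is odd. Words correspond to cuts of the wheel with $m$ spokes, with values $w_j$ on the spokes and $d_j$ on the rim. The inequalities of the $j$th triangle say that $q_j\geq0$, and those of the rim are \eqref{eq:parity}. So the consistent vectors satisfying \eqref{eq:parity} form the convex hull of all words.

A nonconstant word has $M\geq1$, since $M$ counts its maximal runs of either letter. Conversely, let $q$ lie in the hull of all words and have $M\geq1$. Write $q$ as a convex combination with the least possible weight on constant words. Suppose that this weight is positive, say on the zero word. Then some word $w$ in the combination has $M\geq2$. Let $w'$ keep one run of ones of $w$, and let $w''$ keep the other runs. Both words are nonconstant, and their transition vectors have the same sum as those of $w$ and the zero word. This exchange lowers the weight on constant words, a contradiction.

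We now construct the triangulation. For a word with $w_0=0$, let $\alpha_j$ and $\beta_j$ count the transitions $01$ and $10$ among the first $j$ steps, with $\alpha_0=\beta_0=0$. Define linear forms in $(N_0,\alpha,\beta)$ by
\[
\lambda_j^{01}=\alpha_j-\alpha_{j-1},\quad
\lambda_j^{10}=\beta_j-\beta_{j-1},\quad
\lambda_j^{11}=\alpha_{j-1}-\beta_j,\quad
\lambda_j^{00}=N_0+\beta_{j-1}-\alpha_j.
\]
At $N_0=1$ these forms give the transition vector. The polytope
\[
L=\{(\alpha,\beta):\lambda(1,\alpha,\beta)\geq0,\ \alpha_m=\beta_m\geq1\}
\]
is alcoved. Since $\sum_{a,b}\lambda_j^{ab}=1$ on $L$, its lattice points correspond exactly to the nonconstant words with $w_0=0$. Exchanging the letters, we encode the words with $w_0=1$ by a second copy of $L$.

The $N$th dilate of the join $L*L$ consists of the tuples $(N_0,\alpha,\beta,N_1,\alpha',\beta')$ with
\[
N_0,N_1\geq0,\qquad N_0+N_1=N,\qquad(\alpha,\beta)\in N_0L,\qquad(\alpha',\beta')\in N_1L.
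\]
The map $\rho$ given by $q_j^{ab}=\lambda_j^{ab}(N_0,\alpha,\beta)+\lambda_j^{1-a,1-b}(N_1,\alpha',\beta')$ sends $L*L$ onto $W_m$. Writing $U=\alpha+\beta'$ and $D=\beta+\alpha'$, we have
\[
q_j^{01}=U_j-U_{j-1},\quad q_j^{10}=D_j-D_{j-1},\quad
q_j^{11}=N_1+U_{j-1}-D_j,\quad q_j^{00}=N_0+D_{j-1}-U_j.
\]
So $q$ and $(N_0,N_1,U,D)$ determine each other through integer linear maps. A nonempty fiber over an integral $q$ is therefore lattice equivalent to
\[
\{(\alpha,\beta)\in N_0L:(D-\beta,\,U-\alpha)\in N_1L\},
\]
with $N_0,N_1,U,D$ integral. This polytope is alcoved. Hence $\rho$ has integral fibers, and Lemmas~\ref{lem:standard} and~\ref{lem:descent} apply.
\end{proof}

\section{Characteristic Imset Polytopes via Integral Fibers}\label{sec:cactus}

Throughout this section $(G,R)$ is a block-cactus pair. We first triangulate $\FVP_{G,R}$, and then show that $\pi$ has integral fibers on it. For a block $B$, we write $P_B=\FVP_{B,R\cap E(B)}$. We call a cycle \emph{long} if it has at least four vertices.

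Let $B$ be a cycle, and let $x$ assign to each vertex a probability distribution on its parent sets in $B$. Write $s_v=x_{v,\emptyset}$, write $p_v$ for the mass of the two-element parent set at $v$, and write $a_e=1-\pi(x)(e)$. On a DAG these indicate sources, colliders and absent edges. Define a vector $d$ on $V(B)\cup E(B)$ and a number $M$ by
\begin{equation}\label{eq:dM}
d_v=s_v+p_v,\qquad d_e=a_e,\qquad M=\sum_vs_v=\sum_vp_v+\sum_ea_e.
\end{equation}
The last equality follows by counting edges at their heads.

\begin{lemma}\label{lem:blocks}
Each $P_B$ has a regular unimodular triangulation. It is defined by $x\geq0$, the equations $\sum_Sx_{v,S}=1$, and
\begin{enumerate}
\item linear constraints that involve only $\pi(x)$,
\item if $B$ is a long cycle, the inequalities \eqref{eq:parity} for odd $F\subseteq V(B)\cup E(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $B$ is an edge $e$, then $P_B$ is a unimodular triangle or segment, given by $\pi(x)(e)\leq1$ or $\pi(x)(e)=1$.

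Suppose that $B$ is complete and all its edges are required. View $(v,S)$ as the arc $S\to S\cup\{v\}$ in the Boolean lattice of $V(B)$. Family vectors are the paths from $\emptyset$ to $V(B)$, so $P_B$ is a unit flow polytope. The number $\pi(x)(A)$ is the sum of the net inflows at the sets containing $A$. The same holds for $\sum_Sx_{v,S}$ with $A=\{v\}$. By M\"obius inversion, the flow equations are equivalent to $\sum_Sx_{v,S}=1$ for all $v$ and $\pi(x)(A)=1$ for all $A$.

Suppose that $B$ is the cycle $1,2,\ldots,k$. Encode a choice of parent sets by a cyclic word of length $2k$, with two letters for each vertex $i$. The first letter is $1$ when $i-1\to i$, and the second is $0$ when $i+1\to i$. The four transitions within a pair correspond to the four parent sets, with $01$ a source and $10$ a collider. The transitions between pairs correspond to edges. Here $11$ and $00$ are the two orientations, $10$ is an absent edge, and $01$ is a directed $2$-cycle. The constant words are the two directed $k$-cycles.

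Thus $P_B$ is lattice equivalent to the face of $W_{2k}$ on which $q_e^{01}=0$ for all edges and $q_e^{10}=0$ for required edges. By Proposition~\ref{prop:words}, it has a regular unimodular triangulation. Its remaining constraints are $a_e\geq0$, with equality on $R$, together with $M\geq1$ and \eqref{eq:parity}. Both $a_e$ and $M$ are functions of $\pi(x)$, because $\sum_vp_v=\sum_{|A|=3}\pi(x)(A)$. This proves the lemma for long cycles.

Finally, let $B$ be a triangle on $u,v,w$. For $F=V(B)$, inequality \eqref{eq:parity} says that $\pi(x)(V(B))\leq1$. We check that its other instances are redundant. Let $\mu_{uv}$ be the mass of the parent sets of $v$ that contain $u$. Then
\[
\mu_{uv}+\mu_{vu}+a_{uv}=1,\qquad p_v\leq\mu_{uv}\leq1-s_v,\qquad1-s_w\leq\mu_{uw}+\mu_{vw}.
\]
\begin{itemize}
\item If $|F|=1$, then $d(F)\leq1\leq M$.
\item If $|F|=5$, we need $d_j\geq M-2$ for the omitted index $j$. This follows from $s_u\geq M-2$ and $a_{uv}\geq s_u+s_v-1\geq M-2$.
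\item If $|F|=3$ and $F$ contains at most one vertex, then $d(F)\leq1+\sum p_v+\sum a_e=1+M$.
\item If $F=\{u,v,e\}$, we need $p_u+p_v+a_e\leq1+s_w$. For $e=uv$ the left side is at most $1$. For $e=uw$ we have $1-s_w\leq\mu_{uw}+\mu_{vw}\leq(1-p_u-a_{uw})+(1-p_v)$. The case $e=vw$ is symmetric.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:family}
The polytope $\FVP_{G,R}$ has a regular unimodular triangulation, and
\[
\FVP_{G,R}=\Big\{x\geq0:\ \sum_Sx_{v,S}=1\text{ for all }v,\ \ x^B\in P_B\text{ for all blocks }B\Big\}.
\]
\end{proposition}

\begin{proof}
The bipartite graph of incidences between the vertices and the blocks of $G$ is a forest. Place $P_B$ at the node $B$, and place the standard simplex on the subsets of $\nb(v)$ at the node $v$. If $v\in V(B)$, both polytopes map onto the standard simplex on the subsets of $\nb(v)\cap V(B)$. Adding the nodes of each tree one at a time expresses the right side as a product of iterated fiber products over these simplices. By Lemma~\ref{lem:standard}, it is a lattice polytope with a regular unimodular triangulation. Every directed cycle lies in one block, so its lattice points are exactly the family vectors that define $\FVP_{G,R}$.
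\end{proof}

\begin{theorem}\label{thm:fibers}
For a block-cactus pair $(G,R)$, the map $\pi$ has integral fibers on $\FVP_{G,R}$.
\end{theorem}

\begin{proof}
Fix $N\geq1$ and an integral vector $c$ such that $\Phi=N\FVP_{G,R}\cap\pi^{-1}(c)$ is nonempty. By Lemma~\ref{lem:visible}, each visible coordinate has a constant integer value $\xi_{v,S}$ on $\Phi$. These values determine $\pi(x)(A)$ for every non-clique $A$.

\emph{Step 1: splitting the fiber into blocks.} Every hidden family lies in a unique block. Let $y^B$ be the vector of hidden coordinates in $B$, and set
\[
h_v(y^B)=\sum_Sy^B_{v,S},\qquad\tau_v=N-\sum_{(v,S)\text{ visible}}\xi_{v,S}.
\]
The remaining coordinates are $x_{v,\emptyset}=\tau_v-\sum_{B\ni v}h_v(y^B)$.

Regard $y^B$ as a flow on the digraph whose nodes are the nonempty cliques of $B$, with an arc $S\to S\cup\{v\}$ for each hidden family $(v,S)$. Let $K$ be a clique of $B$ with $|K|\geq2$. The hidden part of $\pi(x)(K)$ is the flow entering the set of cliques that contain $K$. No arc leaves this set, so this flow is the sum of the net inflows at those cliques. By M\"obius inversion, the equations $\pi(x)(K)=c(K)$ prescribe an integer net inflow $r(K)$ at each such $K$.

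Suppose that $B$ is a long cycle, and put $J=V(B)\cup E(B)$. In the $N$th dilate, the vector $d$ of \eqref{eq:dM} becomes
\[
d_v=k_v-h_v(y^B),\qquad d_e=N-c(e).
\]
Here $k_v=N-\sum\xi_{v,S}$, with the sum over the visible families with $|S\cap V(B)|=1$. The number $M$ is an integer determined by $N$ and $c$. On $\Phi$, the vector $d$ lies in
\[
\Pi=\Big\{d\in[0,N]^J:\ d(J)=2M,\ \ d(F)\leq M+\tfrac{|F|-1}{2}N\text{ for odd }F\subseteq J\Big\}.
\]

Let $\Phi_B$ be the set of flows $y^B\geq0$ with net inflows $r(K)$, subject also to $d\in\Pi$ if $B$ is a long cycle. The constraints in Lemma~\ref{lem:blocks}(1) hold for $c/N$, because $\Phi\neq\emptyset$. So Proposition~\ref{prop:family} gives a lattice equivalence
\begin{equation}\label{eq:fiber}
\Phi\cong\Big\{(y^B)_B\in\prod_B\Phi_B:\ \sum_{B\ni v}h_v(y^B)\leq\tau_v\text{ for all }v\Big\}.
\end{equation}

\emph{Step 2: a single block.} We claim that imposing integer lower and upper bounds on the $h_v$ cuts $\Phi_B$ down to a lattice polytope or to the empty set.

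Suppose first that $B$ is not a long cycle. The arcs entering the set of cliques $K\supsetneq\{v\}$ are those that add $v$ and those that leave the node $\{v\}$. Hence
\[
h_v(y^B)+\big(\text{outflow at }\{v\}\big)=\sum_{K\supsetneq\{v\}}r(K).
\]
Bounds on $h_v$ are thus bounds on the supply at $\{v\}$. The claim follows because the incidence matrix of a digraph is totally unimodular.

Now let $B$ be a long cycle, and assume that the bounds leave a nonempty set. Write $M=aN+b$ with integers $a\geq0$ and $0\leq b<N$. Set
\[
f(j)=\begin{cases}jN,&j\leq2a,\\ 2aN+b,&j=2a+1,\\ 2M,&j\geq2a+2.\end{cases}
\]
Then $f(j)=\min(jN,2M)$ for even $j$, and $f(j)=\min(jN,2M,M+\frac{j-1}{2}N)$ for odd $j$. The increments of $f$ are $N,\ldots,N,b,b,0,\ldots$, so $F\mapsto f(|F|)$ is monotone and submodular. Also $f(|J|)=2M$, since $|J|$ is even and $2M\leq|J|N$. Therefore $\Pi$ is the integral base polytope of this function. (Compare the two-slice description of the parity polytope in \cite{BLDR}.)

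Fix the coordinates $d_e$ at their integer values and delete them. Then substitute $h_v=k_v-d_v$, and impose $h\geq0$ and the given bounds. The result is an integral base polytope $\Pi'$ on $V(B)$, defined by a monotone function $g$. The set $\{y\geq0:h(y)\in\Pi'\}$ is the base polytope, on the set of hidden families of $B$, of the monotone submodular function
\[
X\longmapsto g\big(\{v:(v,S)\in X\text{ for some }S\}\big).
\]
The inflow equations read $y_{u,\{v\}}+y_{v,\{u\}}=r(\{u,v\})$ for the edges of $B$. Together with $y\geq0$, they define a product of segments, which is a second integral base polytope. The claim now follows from Theorem~\ref{thm:edmonds}.

\emph{Step 3: gluing.} Let $(y^B)_B$ be a point of \eqref{eq:fiber}, and put $\eta_{v,B}=h_v(y^B)$. By Step 2, there is a random lattice point $Y^B$ of $\Phi_B$ with mean $y^B$ such that
\[
h_v(Y^B)\in\{\lfloor\eta_{v,B}\rfloor,\lceil\eta_{v,B}\rceil\}\qquad\text{for all }v\in V(B).
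\]
An integer box cut by an integer upper bound on the coordinate sum is a lattice polytope. So for each $v$ there is a random vector $(H_{v,B})_{B\ni v}$ with mean $(\eta_{v,B})_{B\ni v}$ such that $H_{v,B}\in\{\lfloor\eta_{v,B}\rfloor,\lceil\eta_{v,B}\rceil\}$ and $\sum_BH_{v,B}\leq\tau_v$.

A distribution on two consecutive integers is determined by its mean. Hence $H_{v,B}$ and $h_v(Y^B)$ have the same distribution. Root each tree of the incidence forest. Sample the random vectors from the roots outward, conditioning each one so that $H_{v,B}=h_v(Y^B)$ on the edge to its parent. This preserves the distribution at every node. The result is a random lattice point $(Y^B)_B$ of \eqref{eq:fiber} with mean $(y^B)_B$. So $\Phi$ is the convex hull of its lattice points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Proposition~\ref{prop:family}, Theorem~\ref{thm:fibers} and Lemma~\ref{lem:descent}. The statements about $I_G$ follow by taking $R=E$.
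\end{proof}

The conclusion passes to faces, such as those given by a bound on the in-degrees \cite{CHP}. It also covers interventions on the single nodes of a set $I\subseteq[n]$. Following \cite{HJS}, add a new vertex $i'$ and an arrow $i'\to i$ for each $i\in I$ to every DAG with skeleton $G$. Let $\CIM_G^I$ be the convex hull of the resulting imsets.

\begin{corollary}\label{cor:interventions}
If every block of $G$ is complete or a cycle, then $\CIM_G^I$ has a regular unimodular triangulation for every $I\subseteq[n]$.
\end{corollary}

\begin{proof}
Form $G'$ by attaching two leaves $i',i''$ to each $i\in I$. Theorem~\ref{thm:main} applies to $\CIM_{G'}$. Consider its face on which $c(\{i,i',i''\})=1$ for all $i\in I$, so that both leaves point to $i$. On this face, every coordinate involving some $i''$ is zero or duplicates a coordinate involving none. Deleting these coordinates gives a lattice equivalence with $\CIM_G^I$.
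\end{proof}

\section{Theta Graphs and Non-Normality}\label{sec:theta}

In this section $G$ is triangle-free. A \emph{theta} consists of three internally disjoint paths $P_1,P_2,P_3$ between two vertices $u$ and $v$. One of the paths may be a single edge. The vertices other than $u$ and $v$ are \emph{interior}. We show that an induced theta produces holes.

\begin{lemma}\label{lem:theta}
A triangle-free graph that is not a cactus has an induced theta.
\end{lemma}

\begin{proof}
A 2-connected graph that is not a cycle contains a theta. Choose a theta $T$ in $G$ with the fewest vertices, and suppose that it has a chord. If the chord joins two vertices of one $P_i$, it shortens that path, a contradiction. Otherwise $T$ and the chord form a subdivision of $K_4$. As $G$ is triangle-free, one of the six edges of this $K_4$ is subdivided. Deleting the corresponding path leaves a smaller theta.
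\end{proof}

\begin{lemma}\label{lem:lattice}
If $G$ is triangle-free, then every lattice point $x$ of $N\FVP_G$ is an integer combination of vertices of $\FVP_G$, with coefficients summing to $N$.
\end{lemma}

\begin{proof}
Let $b\in S\subseteq\nb(v)$. Orient $G$ by a linear order that begins with $S\setminus\{b\}$ and continues with $b$ and then $v$. Orient it again with $b$ and $v$ exchanged. Since $S$ is an independent set, the two family vectors differ by
\[
e_{v,S}-e_{v,S\setminus\{b\}}+e_{b,\emptyset}-e_{b,\{v\}},
\]
where $e_{v,S}$ is a unit vector. Start from $x-Nx_\cg$ for any vertex $x_\cg$. By subtracting integer multiples of these differences, clear all coordinates with $|S|\geq2$, in order of decreasing $|S|$. Then clear one of the two coordinates $(v,\{b\})$ and $(b,\{v\})$ on each edge. The remaining vector $x'$ satisfies $\pi(x')(A)=0$ for every edge $A$, and $\sum_Sx'_{v,S}=0$ for every $v$. So $x'=0$.
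\end{proof}

\begin{proposition}\label{prop:holes}
Let $T$ be an induced theta in a triangle-free graph $G$.
\begin{enumerate}
\item The polytope $\FVP_G$ has infinitely many holes.
\item Suppose that every interior vertex of $T$ has a neighbor outside $T$. If $u$ and $v$ are adjacent, suppose also that $T$ has no $4$-cycle. Then $\CIM_G$ has infinitely many holes.
\end{enumerate}
\end{proposition}

\begin{proof}
For an orientation of $T$, let $S$ be the set of $i\in\{1,2,3\}$ such that the edge of $P_i$ at $u$ points into $u$. Define $S'$ in the same way at $v$. We abbreviate $\{1,2\}$ to $12$, and so on.

In each of two cases we list $2N$ acyclic orientations of $T$ in which every family occurs an even number of times. We extend them to $G$ by placing all vertices outside $T$ first, in one fixed order. Half the sum of their family vectors is then a lattice point $x$ of $N\FVP_G$. We will prove:
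\begin{equation}\label{eq:claim}
\text{for odd $k$, the vector $kx^T$ is not a sum of $kN$ vertices of $\FVP_T$.}
\end{equation}

\emph{Case 1: $u$ and $v$ are not adjacent.} Choose an interior vertex $m_i$ of each $P_i$. Let $\ct(S,S')$ be the orientation with the given sets $S,S'$ in which the six segments joining the $m_i$ to $u$ and $v$ are directed paths. The path $P_i$ is directed from $u$ to $v$ exactly when $i\in S'\setminus S$, and from $v$ to $u$ exactly when $i\in S\setminus S'$. So $\ct(S,S')$ is acyclic if and only if one of $S,S'$ contains the other. Take $N=5$ and the orientations
\[
\ct(\emptyset,\emptyset),\qquad\ct(\emptyset,A),\ \ct(A,\emptyset),\ \ct(A,A)\quad\text{for }A\in\{12,13,23\}.
\]
Every value of $S$ in this list, and every value of $S'$, occurs two or four times. The parent set of $m_i$ records whether $i$ lies in $S$ only, in $S'$ only, in both, or in neither. These possibilities occur $2,2,2$ and $4$ times. Each other parent set is a function of $S$ or of $S'$. So $x$ is integral.

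Suppose that \eqref{eq:claim} fails. Each summand uses only families in the support of $x^T$. It is therefore an acyclic $\ct(S,S')$ with $|S|,|S'|\in\{0,2\}$, and so $|S'\setminus S|$ is even. But the coordinates at $m_i$ show that $i\in S'\setminus S$ for exactly $k$ summands. The numbers $|S'\setminus S|$ thus add up to $3k$, which is odd. This is a contradiction.

\emph{Case 2: $P_3$ is the edge $uv$.} For $i=1,2$, the path $P_i$ has at least two interior vertices. Let $m_i,m_i',v$ be its last three vertices. Suppose that $3$ lies in exactly one of $S,S'$. Let $\ct(S,S')$ be the orientation with these sets in which, for $i=1,2$, the segment joining $u$ and $m_i$ is a directed path and $m_i$ is a source or a sink. It is acyclic, since every cycle of $T$ contains $m_1$ or $m_2$. Take $N=4$ and the eight orientations with
\[
(S,S')\in\big(\{1,2\}\times\{13,23\}\big)\ \cup\ \big(\{13,23\}\times\{\emptyset,12\}\big).
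\]
Each of the four values of $S$ occurs twice, as does each value of $S'$. The parent set of $m_i'$ records whether $i\in S$ and whether $i\in S'$, and each of the four possibilities occurs twice. Each other parent set is a function of $S$ or of $S'$. So $x$ is integral.

Suppose that \eqref{eq:claim} fails. By the support of $x^T$, each summand is one of these eight orientations. Every value of $S$ and of $S'$ occurs $k$ times. Let $(1,13)$ occur $\alpha$ times, and let $(13,12)$ occur $\beta$ times. Then $(2,23)$ occurs $\alpha$ times, and $(23,12)$ occurs $k-\beta$ times. The coordinates at $m_i'$ show that $i\in S\cap S'$ for exactly $k$ summands. For $i=1,2$ this gives
\[
\alpha+\beta=k,\qquad\alpha+(k-\beta)=k.
\]
Hence $2\alpha=k$, a contradiction. This proves \eqref{eq:claim}.

By Lemma~\ref{lem:lattice} and \eqref{eq:claim}, the pair $(kN,kx)$ is a hole of $\FVP_G$ for every odd $k$. This proves (1).

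For (2), Lemma~\ref{lem:lattice} shows that $(kN,k\pi(x))$ lies in the group generated by the vectors $(1,c_\cg)$. Suppose that it is not a hole for some odd $k$. Then $k\pi(x)=\pi(x')$, where $x'$ is a sum of $kN$ vertices of $\FVP_G$. By Lemma~\ref{lem:visible}, $x'$ and $kx$ agree on all families with at least two parents. Comparing the coordinates of $\pi$ at an edge $ab$ then gives
\begin{equation}\label{eq:edge}
x'_{a,\{b\}}+x'_{b,\{a\}}=k\big(x_{a,\{b\}}+x_{b,\{a\}}\big).
\end{equation}

In our $2N$ DAGs, each interior vertex of $T$ has a parent outside $T$. Also $|S'|\neq1$ always, and $|S|=1$ only in Case 2, with $S=\{1\}$ or $S=\{2\}$. So all terms of \eqref{eq:edge} vanish on the edges of $T$, except possibly on the first edge $un_i$ of $P_i$ in Case 2, for $i=1,2$. There $n_i\neq m_i$, because $T$ has no $4$-cycle. Hence in each of our DAGs, $n_i$ has a parent in $T$ and a parent outside $T$. The visible families at $n_i$ thus carry the full mass $kN$, so $x'_{n_i,\{u\}}=0=x_{n_i,\{u\}}$. Now \eqref{eq:edge} gives $x'_{u,\{n_i\}}=kx_{u,\{n_i\}}$.

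We have shown that $x'$ and $kx$ agree on every family of a vertex of $T$ whose parent set meets $T$. Both have total mass $kN$ at each vertex. Therefore $(x')^T=kx^T$, which contradicts \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Theorem~\ref{thm:main} gives (1)$\Rightarrow$(2). The implications (2)$\Rightarrow$(3)$\Rightarrow$(4)$\Rightarrow$(5) hold for every lattice polytope. Suppose that $G$ is not a cactus, and take an induced theta by Lemma~\ref{lem:theta}. If $G$ has girth at least five and no vertex of degree two, this theta satisfies the hypotheses of Proposition~\ref{prop:holes}(2). So in both settings the face $\FVP_G$ or $\CIM_G$ of $P$ has infinitely many holes. Then so does $P$, and (5) fails.
\end{proof}

\begin{example}
Every cactus has a vertex of degree at most two. So $\CIM_G$ is not normal for any graph of girth at least five and minimum degree at least three, such as the Petersen graph. Proposition~\ref{prop:holes}(2) also applies to an induced $K_{2,3}$ in $K_{3,3}$, and gives a hole of $\CIM_{K_{3,3}}$ with $N=5$.
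\end{example}

\section{Gr\"obner Bases for Cycles and Future Directions}\label{sec:cycle}

For a cycle, the choice of a section in Lemma~\ref{lem:descent} can be made explicit enough to control degrees. This avoids the weakly homogeneous Gr\"obner basis of the path that is sought in \cite[Section 5]{HJPS}.

Let $n\geq4$. A Markov equivalence class with skeleton $C_n$ is determined by its set of colliders. This can be any nonempty $S\subseteq[n]$ with no two cyclically consecutive elements. So $I_{C_n}$ is the kernel of $z_S\mapsto s\prod_{j\in S}t_j$. If the empty set were allowed, this would be the stable set ideal of the cycle, studied in \cite{EN}.

Call $z_S$ \emph{marked} if $n\in S$, and \emph{unmarked} otherwise. Consider a monomial with $N_1$ marked and $N_0$ unmarked factors. Let $p_j$ and $q_j$ count the marked and the unmarked factors containing $j$. With indices modulo $n$, these nonnegative integers satisfy
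\begin{equation}\label{eq:profile}
p_n=N_1,\quad q_n=0,\quad p_j+p_{j+1}\leq N_1,\quad q_j+q_{j+1}\leq N_0,\quad\sum_jq_j\geq N_0.
\end{equation}
Two monomials have the same image exactly when they have the same $N_0$, $N_1$ and $p+q$.

Conversely, take a nonnegative integer solution of \eqref{eq:profile}. List the numbers $j$ in increasing order with multiplicities $q_j$, and deal them cyclically to $N_0$ sets. Do the same with $p$ and $N_1$ sets. By \eqref{eq:profile}, all the resulting sets index variables, and exactly the last $N_1$ are marked. We call their product the \emph{sorted monomial} of $(p,q)$. This is a version of the sorting in \cite[Chapter 14]{Sturmfels} and \cite{LP}.

Call $z_Sz_{S'}$ \emph{unbalanced} if its factors are both marked or both unmarked, and $|S\cap J|$ and $|S'\cap J|$ differ by at least two for some interval $J=[a,b]\subseteq[n]$. Give $z_S$ the weight $\omega_S=\sum_J|S\cap J|^2$, summed over these intervals.

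\begin{lemma}\label{lem:sort}
Among the monomials with given $N_0,N_1,p,q$, the sorted monomial is the only one with no unbalanced divisor, and it is the unique one of least $\omega$-weight.
\end{lemma}

\begin{proof}
Dealing distributes the elements of every interval as evenly as possible within each of the two classes. So the sorted monomial has no unbalanced divisor, and the monomials of least weight are exactly those with no unbalanced divisor.

Take any such monomial, and let $\sigma(S)=(|S\cap[j]|)_{j\in[n]}$. For two factors in the same class, the entries of $\sigma(S)-\sigma(S')$ differ from each other and from $0$ by at most one. So they all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. The factors of a class can therefore be ordered so that $\sigma(S_1)\geq\cdots\geq\sigma(S_k)\geq\sigma(S_1)-(1,\ldots,1)$. Such a chain is determined by its sum, and hence by $p$ or $q$.
\end{proof}

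\begin{definition}
A \emph{switch} of a monomial is an interval $[i,l]\subseteq[2,n-2]$ satisfying the following conditions, where congruences are modulo $2$.
\begin{enumerate}
\item[(a)] For $j\in[i,l]$, we have $p_j>0$ if $j\equiv i$, and $q_j>0$ if $j\not\equiv i$.
\item[(b)] $q_{i-1}+q_i<N_0$.
\item[(c)] $q_l+q_{l+1}<N_0$ if $l\equiv i$, and $p_l+p_{l+1}<N_1$ if $l\not\equiv i$.
\end{enumerate}
To \emph{apply} the switch, subtract $(-1)^{j-i}$ from $p_j$ and add it to $q_j$ for each $j\in[i,l]$, and take the sorted monomial of the result.
\end{definition}

Conditions (a)--(c) ensure that the new pair satisfies \eqref{eq:profile}, since $\sum_jq_j$ does not decrease. Let $\prec$ be a term order that compares monomials first by degree, then lexicographically by $(p_1,\ldots,p_n)$, and then by $\omega$-weight. The following statement implies Theorem~\ref{thm:cycle}.

\begin{theorem}
For $n\geq4$, the following binomials $m-m'$ form a Gr\"obner basis of $I_{C_n}$ with respect to $\prec$, with square-free leading terms $m$:
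\begin{enumerate}
\item $m$ is an unbalanced quadratic monomial, and $m'$ is the sorted monomial with the same $(p,q)$;
\item $m$ is a square-free monomial of degree at most three, and $m'$ results from applying a switch of $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
These binomials lie in $I_{C_n}$. We have $m'\prec m$ in (1) by Lemma~\ref{lem:sort}, and in (2) because a switch lowers $p$ lexicographically. It suffices to show that a monomial $m$ divisible by none of the leading terms is determined by its image.

We first show that $m$ has no switch. Otherwise, choose a switch $[i,l]$ with $l$ as small as possible for this $i$. Condition (c) then fails at each $j\in[i,l-1]$. That is,
\[
q_j+q_{j+1}=N_0\ \text{ if }j\equiv i,\qquad p_j+p_{j+1}=N_1\ \text{ if }j\not\equiv i.
\]
In the first case every unmarked factor contains $j$ or $j+1$, and in the second every marked factor does.

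By (a), some marked factor $z_A$ has $i\in A$. Then $i+1\notin A$, so $i+2\in A$ if $i+2\leq l$. Continuing, we find that $A$ contains every $j\in[i,l]$ with $j\equiv i$. By (b), some unmarked factor $z_B$ avoids $i-1$ and $i$. The same argument shows that $B$ contains every $j\in[i,l]$ with $j\not\equiv i$. By (c), some factor $z_C$ of the appropriate class avoids $l$ and $l+1$. The product of the distinct variables among $z_A,z_B,z_C$ has $[i,l]$ as a switch and divides $m$. This is a contradiction.

Next, suppose that some monomial with the same image as $m$ has counts $(p',q')$ with $p'$ lexicographically smaller than $p$. Put $\delta=p'-p=q-q'$. By \eqref{eq:profile}, $\delta_1=\delta_{n-1}=\delta_n=0$. Let $i$ be the first index with $\delta_i\neq0$, so that $\delta_i<0$. Let $l$ be maximal such that $\delta_i,\ldots,\delta_l$ are nonzero and alternate in sign. We claim that $[i,l]$ is a switch of $m$. Condition (a) holds because $p',q'\geq0$. Condition (b) holds because $q_{i-1}+q_i<q'_{i-1}+q'_i\leq N_0$. By the maximality of $l$, the sum $\delta_l+\delta_{l+1}$ has the sign of $\delta_l$, and this gives (c) in the same way. This is again a contradiction.

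So $p$ is lexicographically least among the monomials with the image of $m$. As $m$ has no unbalanced divisor, Lemma~\ref{lem:sort} determines $m$.
\end{proof}

\begin{example}
For $n=4$, the monomial $z_{24}z_1z_3$ has the switch $[2,2]$. It yields the binomial
\[
z_{24}z_1z_3-z_4z_{13}z_2.
\]
The polytope $\CIM_{C_4}$ has six vertices and dimension four, so this cubic generates $I_{C_4}$. Thus the bound three in Theorem~\ref{thm:cycle} is attained.
\end{example}

We close with what remains open. In Proposition~\ref{prop:holes}(2), the neighbors outside the theta are needed to read orientations from the imset. We do not know what happens without them.

\begin{problem}
Classify the triangle-free graphs $G$, with vertices of degree two allowed, for which $\CIM_G$ is normal. In particular, decide the case in which $G$ is itself a theta.
\end{problem}

A toric ring that is not normal can still be Cohen--Macaulay, so our holes do not settle the following.

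\begin{question}
Is the Cohen--Macaulay property equivalent to the conditions of Theorem~\ref{thm:classification}?
\end{question}

\begin{thebibliography}{99}

\bibitem{BM} F.~Barahona and A.~R. Mahjoub. On the cut polytope. \emph{Math. Programming}, 36:157--173, 1986.

\bibitem{BLDR} S.~Barman, X.~Liu, S.~C. Draper, and B.~Recht. Decomposition methods for large scale LP decoding. \emph{IEEE Trans. Inform. Theory}, 59:7870--7886, 2013.

\bibitem{BS} L.~J. Billera and B.~Sturmfels. Fiber polytopes. \emph{Ann. of Math.}, 135:527--549, 1992.

\bibitem{CHP} J.~I. Coons, B.~Hollering, and N.~Chakrabarty Paul. Polyhedral geometry of degree-bounded characteristic imset polytopes. arXiv:2611.09633, 2026.

\bibitem{CHS} J.~Cussens, D.~Haws, and M.~Studen\'y. Polyhedral aspects of score equivalence in Bayesian network structure learning. \emph{Math. Program.}, 164:285--324, 2017.

\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and their Applications}, pages 69--87. Gordon and Breach, 1970.

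\bibitem{EN} A.~Engstr\"om and P.~Nor\'en. Ideals of graph homomorphisms. \emph{Ann. Comb.}, 17:71--103, 2013.

\bibitem{Fujishige} S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.

\bibitem{HPPS} C.~Haase, A.~Paffenholz, L.~C. Piechnik, and F.~Santos. Existence of unimodular triangulations---positive results. \emph{Mem. Amer. Math. Soc.}, 270(1321), 2021.

\bibitem{HMSSW} R.~Hemmecke, J.~Morton, A.~Shiu, B.~Sturmfels, and O.~Wienand. Three counter-examples on semi-graphoids. \emph{Combin. Probab. Comput.}, 17:239--257, 2008.

\bibitem{Hochster} M.~Hochster. Rings of invariants of tori, Cohen--Macaulay rings generated by monomials, and polytopes. \emph{Ann. of Math.}, 96:318--337, 1972.

\bibitem{HJPS} B.~Hollering, J.~Johnson, I.~Portakal, and L.~Solus. Toric ideals of characteristic imsets via quasi-independence gluing. arXiv:2209.01834, 2022.

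\bibitem{HJS} B.~Hollering, J.~Johnson, and L.~Solus. Hyperplane representations of interventional characteristic imset polytopes. arXiv:2404.18500, 2024.

\bibitem{JSGM} T.~Jaakkola, D.~Sontag, A.~Globerson, and M.~Meila. Learning Bayesian network structure using LP relaxations. In \emph{Proceedings of AISTATS}, pages 358--365, 2010.

\bibitem{JS} J.~Johnson and P.~Semnani. Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407, 2025.

\bibitem{LP} T.~Lam and A.~Postnikov. Alcoved polytopes, I. \emph{Discrete Comput. Geom.}, 38:453--478, 2007.

\bibitem{LRS} S.~Linusson, P.~Restadh, and L.~Solus. Greedy causal discovery is geometric. \emph{SIAM J. Discrete Math.}, 37:233--252, 2023.

\bibitem{SH} M.~Studen\'y and D.~Haws. On polyhedral approximations of polytopes for learning Bayes nets. arXiv:1107.4708, 2011.

\bibitem{SHL} M.~Studen\'y, R.~Hemmecke, and S.~Lindner. Characteristic imset: a simple algebraic representative of a Bayesian network structure. In \emph{Proceedings of the 5th European Workshop on Probabilistic Graphical Models}, pages 257--264, 2010.

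\bibitem{Sturmfels} B.~Sturmfels. \emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.

\bibitem{Sullivant} S.~Sullivant. Toric fiber products. \emph{J. Algebra}, 316:560--577, 2007.

\end{thebibliography}

\end{document}
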